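# CapsAndWalks: Approximately Optimal Algorithm Configuration from a Smooth Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

General-purpose configurators certify that their output competes with the best $\gamma$-fraction of a pool by testing about $1/\gamma$ random configurations. We show that smoothness removes this need, even with many parameters and local optima. We assume a Gaussian or finite product pool, and a known bound $L\in[1,\sqrt{2\ln(1/\gamma)}]$ on how fast log-runtime grows with the distance from the good configurations. Our procedure, CAPSANDWALKS, is a local search with random timeouts that stops with the usual $(\varepsilon,\delta,\gamma)$-optimality guarantee. For Gaussian pools, its work does not depend on the number of parameters. If the runtime quantiles are those of a lognormal distribution with scale $\sigma<L$, and the other parameters are fixed, the factor $1/\gamma$ becomes $\gamma^{-(L-\sigma)/(L+\sigma)+o(1)}$. In high dimension no black-box procedure has a better exponent, even without a certificate. More generally, our bounds match up to $\gamma^{-o(1)}$ for every concave quantile profile, on Gaussian pools and on Boolean pools of suitable dimension.

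## 1 Introduction

The speed of a combinatorial solver can depend heavily on its parameter settings. An algorithm configurator looks for a setting with small mean runtime on a distribution of inputs. It learns about a setting only by running the solver, possibly with a timeout, and it pays for the time these runs take.

Heuristic configurators such as ParamILS [7] and SMAC [8] use past observations to choose the next candidate. Procedures with guarantees [1–5] instead sample about $1/\gamma$ candidates in order to compete with $\mathrm{OPT}^\gamma$, the runtime at the best $\gamma$-quantile of the pool. Weisz et al. [1] identified two advantages of the heuristics: they drop poor candidates early, and they exploit structure such as smoothness. Their IMPATIENTCAPSANDRUNS (ICAR) supplies the first advantage, but its bound still contains the term $\mathrm{OPT}^\gamma/\gamma$. The latest version of COUP [6] proposes candidates with a model, but its guarantee on $\gamma$ comes only from those it samples at random. The difficulty is that a local search may fail to find a better configuration because it is trapped. Its failure therefore seems to prove nothing.

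This paper shows that the failure of a suitably designed local search does prove something. By isoperimetry, every set of mass $\gamma$ has much larger neighborhoods. By smoothness, the neighborhoods of the good set contain only moderately slow configurations. We derive from these facts one acceptance rule that reaches the good set whatever its shape. We assume nothing about convexity, unimodality or mixing. The resulting bound is the standard worst-case bound times a discount, which depends only on the distribution of mean runtimes over the pool and the smoothness constants (Theorem 1; product pools cost a further factor $d$, the number of parameters). For concave quantile profiles in high dimension, we prove that this discount is essentially the best possible (Theorem 2).

Other work uses structure differently. Hall et al. [9] analyze local search on nearly unimodal one-parameter landscapes, and Balcan et al. [10] exploit access to a piecewise-constant structure of the solver. Bounds for Lipschitz optimization, with or without certificates [11–13], concern the global optimum and involve packing numbers, which are generally exponential in $d$. Dimension-free bounds were recently obtained for a different task, sampling from a Gaussian tilted by a Lipschitz function [14].

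Several of our ingredients are borrowed. One-sided smoothness appears in [11]. Hesselbo and Stinchcombe [15] weight a Metropolis chain by the reciprocal of the true volume of a level set; we use the reciprocal of the smallest volume that isoperimetry allows. Drawing the acceptance threshold before the evaluation is early rejection [16], a relative of adaptive capping [7]. Spreading time evenly over timeout scales comes from [17]. The analysis uses the electrical theory of reversible chains [18] and Herbst's argument [19]. The lower bound hides a random direction, as is usual in oracle complexity [23].

Section 2 gives the model, Section 3 the algorithm and its guarantee, and Section 4 the lower bound. Proofs are in the appendix.

## 2 The Model

We use the model of [1]. A problem consists of a distribution $\Pi$ over configurations, a distribution $\Gamma$ over instances, and measurable runtimes $R(i,j)$. We take a known minimum runtime as the unit, so $R(i,j)\ge1$. Runs may be interleaved and aborted. *Work* is total solver time.

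With $S_i(t)=\Pr_{j\sim\Gamma}(R(i,j)>t)$, the $\delta$-capped mean runtime and its quantiles over the pool are
$$R^\delta(i)=\int_0^\infty S_i(t)\,\mathbf 1[S_i(t)>\delta]\,dt,\qquad \mathrm{OPT}^p_\delta=\inf\{x:\Pi(R^\delta\le x)\ge p\}.$$
We write $\mathrm{OPT}$ for $\mathrm{OPT}^\gamma_{\delta/2}$ and assume it is finite. The *good set* $G=\{i:R^{\delta/2}(i)\le\mathrm{OPT}\}$ has mass at least $\gamma$.

**Definition 1** ([1]). *A configuration $i$ is $(\varepsilon,\delta,\gamma)$-optimal if $R^\delta(i)\le(1+\varepsilon)\mathrm{OPT}$.*

Throughout, $\gamma\le e^{-2}$ and $r=\sqrt{2\ln(1/\gamma)}\ge2$. We consider two kinds of pool. Each has a distance and a random neighbor $i'$ of $i$. When $i\sim\Pi$, the pair $(i,i')$ is exchangeable.

- **Gaussian pool.** $\Pi$ is standard normal on $\mathbb R^d$, with Euclidean distance. The neighbor is $i'=i\cos\theta+N\sin\theta$, where $N\sim\Pi$ and $\theta=1/(10r^2)$. This also covers independent uniform parameters, by applying the normal distribution function to each coordinate.
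- **Product pool.** $\Pi$ is any product of $d\ge r^2$ finitely supported distributions. The distance is $2/\sqrt d$ times the number of differing parameters. The neighbor resamples one uniformly chosen parameter.

**Definition 2.** *For $J\ge1$, a problem is $(L,J)$-smooth if $R^{\delta/2}(i)\le J\cdot\mathrm{OPT}\cdot e^{L\,\mathrm{dist}(i,G)}$ for every $i$.*

This holds with $J=1$ if $\ln R^{\delta/2}$ is $L$-Lipschitz. It also holds if $R^{\delta/2}$ is within a factor $\sqrt J$ of a function with $L$-Lipschitz logarithm, so jumps are allowed. In a product pool where changing one parameter multiplies $R^{\delta/2}$ by at most $e^c$, it holds with $J=1$ and $L=c\sqrt d/2$.

## 3 The Algorithm

Let $1\le L\le r$ and $\ell=r-L$. Write $x_+=\max\{x,0\}$ and $\ln_+x=(\ln x)_+$. For $t\ge0$, define the *discount* $\omega$ and two weights:
$$\omega(t)=\exp\Big(\frac{(\ell-t)_+^2-\ell^2}{2}\Big),\quad \omega_\infty=e^{-\ell^2/2},\quad w(t)=e^{-Lt}\omega(t),\quad w_0(t)=e^{-Lt}\omega_\infty .$$
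The discount decreases from $1$ to $\omega_\infty\ge\gamma$, and $\ln\omega$ is $r$-Lipschitz. Put $\Lambda=10^7r^{10}$ for Gaussian pools and $\Lambda=10^5dr^6$ for product pools.

The subroutine PROBE$(T)$ either finds a configuration with runtime about $T$ or certifies that $T<\mathrm{OPT}$. It evaluates all configurations on the same $m$ random instances. To evaluate $i$, it runs all $m$ instances in parallel until at most $3\delta m/4$ remain unfinished, as in the first phase of CAPSANDRUNS [4]. The *score* $s(i)$ is the resulting work divided by $m$. Given a cap $\chi$, work at most $m\chi$ either reveals $s(i)$ or shows that $s(i)>\chi$.

---

**Algorithm 1** CAPSANDWALKS$(\varepsilon,\delta,\gamma,\zeta,L,J)$

1. Set $\eta=\min\{\varepsilon/4,1/r\}$. The $q$-th call of PROBE uses $\zeta'=\zeta/(2q^2)$.
2. Call PROBE$(T)$ for $T=1,e^{1/r},e^{2/r},\dots$ until it returns a configuration $i^*$. Set $T_+=T$ and $T_-=e^{-1/r}T$.
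3. While $T_+>e^\eta T_-$, call PROBE$(T)$ with $T=\sqrt{T_-T_+}$. If it returns a configuration, store it as $i^*$ and set $T_+=T$. Otherwise set $T_-=T$.
4. Return $i^*$.

**Algorithm 2** PROBE$(T)$

1. Set $\tau=e^\eta JT$, $M=\lceil8\ln(4/\zeta')\rceil$, $n=\lceil3\Lambda\omega_\infty/\gamma\rceil$ and $\nu=\gamma\zeta'/(32M\Lambda)$.
2. Draw $m=\lceil192\,\eta^{-2}\delta^{-1}\ln(8/(\eta\delta\nu^2))\rceil$ fresh instances.
3. For a score $s$, let $t_s=L^{-1}\ln_+(s/\tau)$. Set $a(s)=w_0(t_s)$ and $b(s)=w(t_s)$ if $s\le\tau/\nu$. Otherwise set $a(s)=b(s)=0$.
4. Run $M$ *rounds* in parallel, with equal shares of work. A round is a sequence of $n$ independent calls of WALK.
5. As soon as a walk visits some $i$ with $s(i)\le e^\eta T$, return $i$. As soon as at least $M/2$ rounds have ended without such a visit, return *none*.

**Algorithm 3** WALK

1. Draw $i\sim\Pi$ and a cap $\chi$ with $\Pr(\chi\ge s)=a(s)/\omega_\infty$. If $s(i)>\chi$, end the walk.
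2. Visit $i$. With probability $a(s(i))/(a(s(i))+b(s(i)))$, end the walk.
3. Draw a neighbor $i'$ and a cap $\chi$ with $\Pr(\chi\ge s)=\min\{1,b(s)/b(s(i))\}$. If $s(i')\le\chi$, set $i=i'$. Go to Line 2.

---

**Theorem 1.** *Let $\varepsilon\in(0,1/3)$, $\delta,\zeta\in(0,1)$ and $1\le L\le r$. On every $(L,J)$-smooth problem with a Gaussian pool, with probability at least $1-\zeta$, CAPSANDWALKS stops and returns an $(\varepsilon,\delta,\gamma)$-optimal configuration after total work*
$$\tilde{\mathcal O}\Big(\frac{J\cdot\mathrm{OPT}}{\varepsilon^2\delta\gamma}\cdot\bar\omega\Big),\qquad\text{where}\quad\bar\omega=\mathbb E_{i\sim\Pi}\Big[\omega\Big(\frac1L\ln_+\frac{R^\delta(i)}{J\cdot\mathrm{OPT}}\Big)\Big]\le1. \tag{1}$$
*The hidden factor is polylogarithmic in $\mathrm{OPT}$ and $1/(\varepsilon\delta\gamma\zeta)$, and does not depend on $d$. For a product pool, the same holds with a further factor $d\,\mathrm{polylog}(d)$.*

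**Discussion.** *(i)* The first factor in (1) is $J$ times the usual bound for testing $1/\gamma$ random configurations. ICAR discounts that bound by roughly the fraction of configurations within a constant factor of OPT, but still pays $\mathrm{OPT}/\gamma$ to discard the others. Bound (1) has no such term. Section 4 shows that $\bar\omega$ can be a positive power of $\gamma$.

*(ii)* The procedure does not know $\bar\omega$. Local optima, disconnected level sets and slow mixing do not enter the bound.

*(iii)* The optimality guarantee requires valid $L$ and $J$, whereas ICAR's holds without any smoothness. When $\bar\omega>\varepsilon^2\delta$, ICAR's bound can be the smaller one. Running both procedures gives the better bound up to a factor two.

**Insights into the algorithm and proof sketch.** Take $J=1$ and $T=\mathrm{OPT}$. The configurations within distance $t$ of $G$ have mass at least about $e^{-(r-t)^2/2}$, and runtime at most $Te^{Lt}$. Finding one by impatient sampling costs about $Te^{Lt+(r-t)^2/2}$, which is smallest at $t=\ell$. The walks are designed to enter at this distance and cover the rest by local moves.

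For $t\le\ell$ we have $w(t)/\gamma=e^{(r-t)^2/2}$. Each neighborhood of $G$ therefore has total weight at least about $\gamma$. The main step, Lemma 4, strengthens this to a statement about bottlenecks: the effective conductance between $G$ and a fresh start is at least $\gamma/\Lambda$. Other fast configurations only add conductance, so they cannot lower the probability that a walk reaches $G$. They do lengthen the walks. Reversibility bounds this delay by their total weight, which gives $\bar\omega$.

## 4 Optimality

We describe the quantile curve $p\mapsto\mathrm{OPT}^p_\delta$ on the scale $p=e^{-z^2/2}$.

**Definition 3.** *A* concave profile *is a concave, nonincreasing, 1-Lipschitz function $\psi$ on $[0,r]$ with $\psi(r)=0$. A problem* has profile $\psi$ *if, for all $z\in[1,r]$ and $p=e^{-z^2/2}$,*
$$\big|L^{-1}\ln(\mathrm{OPT}^p_\delta/\mathrm{OPT})-\psi(z)\big|\le5 .$$
*We write $V_\psi=\gamma^{-1}\max_{0\le z\le r}e^{-z^2/2}\,\omega(\psi(z))$.*

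Suppose that $\ln R^\delta(i)$ is normal with standard deviation $\sigma\le L$, and that $R^{\delta/2}\le e^3R^\delta$. The problem then has the *lognormal profile* $\psi(z)=(\sigma/L)(r-z)$. Power laws $\mathrm{OPT}^p_\delta\propto p^c$ with $0\le cr\le L$ also correspond to concave profiles.

**Theorem 2.** *Let $\varepsilon\in(0,1/3)$, $\delta\in(0,1)$, $1\le L\le r$ and $T\ge1$, and let $\psi$ be a concave profile. Let the pool be Gaussian or uniform on $\{-1,1\}^d$, with $d\ge17r^4$. There is a distribution over problems with the following properties.*

1. *In each problem, runtimes do not depend on the instance, $\ln R$ is $L$-Lipschitz, $\mathrm{OPT}=T$, and the profile is $\psi$.*
2. *For every $B$, any procedure returns an $(\varepsilon,\delta,\gamma)$-optimal configuration within work $B$ with probability at most $e^{9r}(B+T)/(TV_\psi)$.*

The procedure may know the distribution and run any configurations it likes, and it need not certify its answer. The bound thus applies to model-based and evolutionary heuristics.

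Let $B^*$ be the least work within which some procedure succeeds with probability $2/3$ on every $(L,J)$-smooth problem with profile $\psi$ and $\mathrm{OPT}=T$.

**Corollary 3.** *In the setting of Theorem 2, fix $\varepsilon,\delta,J,T$. For the Boolean pool, assume also $d\le r^{\mathcal O(1)}$. Then*
$$B^*+T=T\,V_\psi\,e^{\pm\mathcal O(r)},$$
*and CAPSANDWALKS attains the upper bound without knowing $\psi$ or $T$. For the lognormal profile with $\kappa=\sigma/L<1$,*
$$\ln V_\psi=Lr-\frac{L^2}2+\frac{\big((1-\kappa)r-L\big)_+^2}{2(1-\kappa^2)} . \tag{2}$$
*In particular, for fixed $\sigma<L$, as $\gamma\to0$,*
$$B^*=\mathrm{OPT}\cdot\gamma^{-\frac{L-\sigma}{L+\sigma}+o(1)} .$$

For example, $\sigma=L/3$ replaces $1/\gamma$ by its square root. At the other extreme, $L=r$ gives $V_\psi=1/\gamma$ for every profile. Once $L$ reaches $\sqrt{2\ln(1/\gamma)}$, the neighbors of good configurations can be too slow to be worth running, and impatient random sampling has the optimal exponent.

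## 5 Conclusions

On smooth pools, local search can provide the same guarantee as random sampling at polynomially smaller cost. For concave profiles we determined the optimal exponent, and found that certifying the answer does not raise it.

The results are asymptotic. The constant $\Lambda$ is far from practical, and we report no experiments. We prove tightness only for concave profiles, in dimension at least $17r^4$, and up to a factor $e^{\mathcal O(r)}$. The optimal exponent for other quantile curves remains open.

## References

[1] G. Weisz, A. György, W.-I Lin, D. Graham, K. Leyton-Brown, C. Szepesvári, B. Lucier. ImpatientCapsAndRuns: Approximately optimal algorithm configuration from an infinite pool. NeurIPS, 2020.

[2] R. Kleinberg, K. Leyton-Brown, B. Lucier. Efficiency through procrastination. IJCAI, 2017.

[3] R. Kleinberg, K. Leyton-Brown, B. Lucier, D. Graham. Procrastinating with confidence. NeurIPS, 2019.

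[4] G. Weisz, A. György, C. Szepesvári. CapsAndRuns. ICML, 2019.

[5] D. Graham, K. Leyton-Brown. Utilitarian algorithm configuration for infinite parameter spaces. arXiv:2405.18246.

[6] D. Graham, E. Rojas Velez, K. Leyton-Brown. Practical, utilitarian algorithm configuration. arXiv:2510.14683.

[7] F. Hutter, H. Hoos, K. Leyton-Brown, T. Stützle. ParamILS. JAIR, 2009.

[8] F. Hutter, H. Hoos, K. Leyton-Brown. Sequential model-based optimization for general algorithm configuration. LION, 2011.

[9] G. Hall, P. Oliveto, D. Sudholt. Fast perturbative algorithm configurators. arXiv:2007.03336.

[10] M.-F. Balcan, T. Sandholm, E. Vitercik. Learning to optimize computational resources. arXiv:1905.10819.

[11] R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. NeurIPS, 2011.

[12] F. Bachoc, T. Cesari, S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. NeurIPS, 2021.

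[13] R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.

[14] The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381.

[15] B. Hesselbo, R. Stinchcombe. Monte Carlo simulation and global optimization without parameters. Phys. Rev. Lett., 1995.

[16] A. Solonen et al. Efficient MCMC for climate model parameter estimation: Parallel adaptive chains and early rejection. Bayesian Analysis, 2012.

[17] M. Luby, A. Sinclair, D. Zuckerman. Optimal speedup of Las Vegas algorithms. Inf. Process. Lett., 1993.

[18] R. Lyons, Y. Peres. *Probability on Trees and Networks*. 2016.

[19] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. 2013.

[20] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, 1986.

[21] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

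[22] J. Bretagnolle, P. Massart. Hungarian constructions from the nonasymptotic viewpoint. Ann. Probab., 1989.

[23] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. 1983.

## A Proof of Theorem 1

Lemma 4 is the conductance bound. Lemma 5 controls the scores, Lemma 6 analyzes one walk, and Lemma 7 combines them into a guarantee for PROBE. Facts (C1)–(C5) are stated in Appendix C. Unless noted otherwise, expectations are over $i\sim\Pi$ and its neighbor $i'$.

**Lemma 4.** *Let $\Pi(G)\ge\gamma$, $\phi=\mathrm{dist}(\cdot,G)$ and $\phi^*=\max\{\phi(i),\phi(i')\}$. Every measurable $h$ with values in $[0,1]$ and $h=1$ on $G$ satisfies*
$$\mathcal E(h):=\mathbb E[w_0(\phi)h^2]+\tfrac12\mathbb E\big[w(\phi^*)(h(i)-h(i'))^2\big]\ \ge\ \gamma/\Lambda .$$

*Proof.* Let $\mathcal E_0=\mathcal E(h)/\gamma$. For $\beta\in[L,r]$, put
$$Z_0(\beta)=e^{-\beta r+\beta^2/2}=\gamma e^{(r-\beta)^2/2}.$$
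For $t\ge0$, the ratio $e^{-\beta t}/Z_0(\beta)$ is largest at $\beta=L+(\ell-t)_+$, where it equals $w(t)/\gamma$. At $\beta=L$ it equals $w_0(t)/\gamma$. Hence
$$\mathbb E[h^2e^{-L\phi}]\le\mathcal E_0Z_0(L),\qquad \mathbb E\big[(h(i)-h(i'))^2e^{-\beta\phi^*}\big]\le2\mathcal E_0Z_0(\beta). \tag{3}$$

Let $A=6r$. For a function $g$ with values in $[0,1]$, put $\Psi=\phi+A(1-g)$ and $Z(\beta)=\mathbb Ee^{-\beta\Psi}$. We first find $g$ and a number $\xi\ge\mathcal E_0$ such that, for all $\beta\in[L,r]$,
$$\mathbb E[(g-h)^2e^{-\beta\phi}]\le\xi Z_0(\beta), \tag{4}$$
$$\mathrm{Ent}(e^{-\beta\Psi})\le\frac{\beta^2}2\Big(\sqrt{Z(\beta)}+A\sqrt{\xi Z_0(\beta)}\Big)^2. \tag{5}$$

*Step 1: Gaussian pools.* Let $g(i)=\mathbb E[h(i')\mid i]$ and $\Delta(i)=\mathbb E[(h(i')-h(i))^2\mid i]$. Then $(g-h)^2\le\Delta$. Differentiating the Gaussian kernel gives
$$\nabla g(i)=\cot\theta\;\mathbb E[N(h(i')-h(i))\mid i],$$
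so $|\nabla g|^2\le\theta^{-2}\Delta=100r^4\Delta$.

To compare $\phi(i)$ with $\phi(i')$ we use the rotation argument of Maurey and Pisier [20]. Along $i_u=i\cos u+N\sin u$, the velocity $\dot i_u$ is standard normal and independent of $i_u$. For smooth 1-Lipschitz $\phi$, Jensen's inequality gives
$$\mathbb Ee^{c(\phi(i')-\phi(i))}\le\frac1\theta\int_0^\theta\mathbb Ee^{c\theta\langle\nabla\phi(i_u),\dot i_u\rangle}du\le e^{c^2\theta^2/2}.$$
The bound extends to our $\phi$ by uniform approximation. Therefore $\Pr(\phi(i')>\phi(i)+1/r)\le e^{-50r^2}$. Outside this event, $e^{-\beta\phi(i)}\le e\cdot e^{-\beta\phi^*}$. By (3) and $Z_0\ge e^{-r^2/2}$,
$$\mathbb E[\Delta e^{-\beta\phi}]\le(6\mathcal E_0+e^{-49r^2})Z_0(\beta).$$
Set $\xi=100r^4(6\mathcal E_0+e^{-49r^2})$. Then (4) holds. Inequality (5) follows from (C1) and Minkowski's inequality, because $|\nabla\Psi|\le1+A|\nabla g|$ and $\Psi\ge\phi$.

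*Step 2: product pools.* Take $g=h$, so (4) is trivial. Let $f=-\beta\Psi$. A subscript $k$ means that only coordinate $k$ varies. Let $\mathrm{Var}_{k,u}$ be the variance under the law of that coordinate tilted by $e^{uf}$. The function $K(u)=\ln\mathbb E_ke^{uf}$ satisfies $K'(1)-K(1)=\int_0^1uK''(u)\,du$, which says
$$\mathrm{Ent}_k(e^f)=\mathbb E_k[e^f]\int_0^1u\,\mathrm{Var}_{k,u}(f)\,du .$$
Along one coordinate $\phi$ has range at most $2/\sqrt d$, so $\mathrm{Var}_{k,u}(\phi)\le1/d$. Also,
$$\mathbb E_k[e^f]\,\mathrm{Var}_{k,u}(h)\le\frac{\mathbb E_ke^f}{\mathbb E_ke^{uf}}\,\mathbb E_k\big[e^{uf}(h-\mathbb E_kh)^2\big]\le e^{\max_kf}\,\mathrm{Var}_k(h)\le D_k,$$
where $D_k=e^{-\beta\min_k\phi}\mathrm{Var}_k(h)$. The triangle inequality for standard deviations gives
$$\mathrm{Ent}_k(e^f)\le\frac{\beta^2}2\Big(\sqrt{\mathbb E_k[e^f]/d}+A\sqrt{D_k}\Big)^2 .$$
When coordinate $k$ is resampled, $\min_k\phi\ge\phi^*-2/\sqrt d$. Since $\beta\le r\le\sqrt d$, (3) yields $\sum_k\mathbb ED_k\le e^2d\,\mathcal E_0Z_0(\beta)$. Now (C2) and Minkowski's inequality give (5) with $\xi=8d\,\mathcal E_0$.

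*Step 3: Herbst's argument with an error term.* We claim that $\xi>1/(3600r^6)$. For either value of $\xi$, this implies $\mathcal E_0\ge1/\Lambda$. Suppose the claim fails, so that $A\sqrt\xi\le1/(10r^2)$.

On $G$ we have $h=1$ and $\phi=0$. By (4) at $\beta=r$, the part of $G$ where $1-g>1/(rA)$ has mass at most $r^2A^2\xi\gamma\le\gamma/2$. On the rest of $G$ we have $r\Psi\le1$. Hence $Z(r)\ge\gamma/(2e)\ge e^{-2}Z_0(r)$.

Let $y(\beta)=\beta^{-1}\ln(Z(\beta)/Z_0(\beta))$, so $y(r)\ge-2/r$. Wherever $y(\beta)\ge-3/r$ we have $Z_0/Z\le e^3$, and (5) gives
$$y'(\beta)=\frac{\mathrm{Ent}(e^{-\beta\Psi})}{\beta^2Z(\beta)}-\frac12\le\frac12\Big(1+\frac{e^{3/2}}{10r^2}\Big)^2-\frac12<\frac1{r^2}.$$
So $y$ cannot reach $-3/r$ as $\beta$ decreases from $r$ to $L$. Therefore $Z(L)\ge e^{-3}Z_0(L)$.

On the other hand, splitting according to whether $g\le1/2$ gives $e^{-L\Psi}\le e^{-3Lr}+4g^2e^{-L\phi}$. We have $Z_0(L)\ge e^{-Lr}$, $Lr\ge2$ and $g^2\le2h^2+2(g-h)^2$. With (3) and (4), these give
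$$Z(L)\le(e^{-4}+16\xi)Z_0(L)<e^{-3}Z_0(L),$$
a contradiction. $\square$

Call $i$ *accurate* if $e^{-\eta}R^\delta(i)\le s(i)\le e^\eta R^{\delta/2}(i)$.

**Lemma 5.** *With probability at least $1-\nu$ over the $m$ instances, the inaccurate configurations have mass at most $\nu$.*

*Proof.* Fix $i$, and let $\hat S$ be its empirical survival function. Then $s(i)=\int\hat S\,\mathbf 1[\hat S>3\delta/4]\,dt$. By the quantile transform we may write $\hat S(t)=U(S_i(t))$, where $U(p)$ is the fraction of $m$ independent uniform variables below $p$.

Take the grid $1,e^{-\eta/2},e^{-\eta},\dots$ down to its first point at most $\delta/2$. It has at most $4/(\eta\delta)$ points, all at least $\delta/4$. By (C3), $|U(p)/p-1|\le\eta/4$ on the whole grid, except with probability $8(\eta\delta)^{-1}e^{-m\delta\eta^2/192}\le\nu^2$. By monotonicity, we then have $e^{-\eta}\le U(p)/p\le e^\eta$ on $[\delta/2,1]$.

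Since $e^\eta<4/3$, it follows that $S_i>\delta$ implies $\hat S>3\delta/4$, which in turn implies $S_i>\delta/2$. Comparing the integrals shows that $i$ is accurate. The inaccurate mass thus has expectation at most $\nu^2$, and Markov's inequality finishes the proof. $\square$

Now fix the instances. Write $a(i),b(i)$ for $a(s(i)),b(s(i))$, and let $\hat G=\{s\le e^\eta T\}$. For the analysis, every walk continues until it ends by itself.

**Lemma 6.** *A walk has the following properties.*

1. *Its expected number of visits to a set $E$ is at most $2\Pi(E)/\omega_\infty$.*
2. *Its expected work is at most $2m\tau(1+\ln(1/\nu))\,\mathbb E[\omega(t_{s(i)})]/\omega_\infty$.*
3. *If $T\ge\mathrm{OPT}$ and the inaccurate mass is at most $\nu$, it visits $\hat G$ with probability at least $\gamma/(2\Lambda\omega_\infty)$.*

*Proof.* *Part 1.* The first visit has the sub-probability law $a\Pi/\omega_\infty$. Let $P$ be the sub-Markov kernel from one visit to the next, and let $\mu=(a+b)\Pi$. Line 2 of WALK thins $\mu$ to $b\Pi$. Line 3 is a Metropolis step and preserves $b\Pi$. Hence $\mu-\mu P=a\Pi$, and telescoping gives $\sum_{k\ge0}(a\Pi)P^k\le\mu$. Part 1 follows because $a+b\le2$.

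*Part 2.* By the same bound, the configurations at which Line 3 is executed have expected counting measure at most $b\Pi/\omega_\infty$. The cap drawn at $i$ satisfies
$$b(i)\,\mathbb E[\chi\mid i]=\int_0^\infty\min\{b(i),b(s)\}\,ds\le\omega(t_{s(i)})\int_0^{\tau/\nu}\min\{1,\tau/s\}\,ds .$$
The last integral equals $\tau(1+\ln(1/\nu))$, which is also the mean cap in Line 1. Each evaluation costs at most $m\chi$, and $\omega\ge\omega_\infty$. This gives Part 2.

*Part 3.* Let $h(i)$ be the probability that a walk now visiting $i$ visits $\hat G$, now or later. Set $h(i)=0$ if $b(i)=0$. Put $c(i,i')=\min\{b(i),b(i')\}$ and
$$\mathcal Lh(i)=a(i)h(i)+\mathbb E\big[c(i,i')(h(i)-h(i'))\mid i\big].$$
Conditioning on the next step shows that $\mathcal Lh=0$ outside $\hat G$. On $\hat G$ we have $h=1$. Since $(i,i')$ is exchangeable,
$$\mathbb E[ah]=\mathbb E[\mathcal Lh]=\mathbb E[h\,\mathcal Lh]=\mathbb E[ah^2]+\tfrac12\mathbb E\big[c(i,i')(h(i)-h(i'))^2\big]. \tag{6}$$

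For accurate $i$, smoothness gives $s(i)\le\tau e^{L\phi(i)}$, so $t_{s(i)}\le\phi(i)$. The truncation at $\tau/\nu$ removes only weights below $\nu$. Therefore
$$a(i)\ge w_0(\phi(i))-\nu,\qquad b(i)\ge w(\phi(i))-\nu .$$
Accurate members of $G$ lie in $\hat G$, so $\tilde h=\max\{h,\mathbf 1_G\}$ equals $h$ on accurate configurations. Terms involving an inaccurate configuration contribute at most $2\nu$ to $\mathcal E(\tilde h)$. By (6) and Lemma 4,
$$\mathbb E[ah]\ge\mathcal E(\tilde h)-4\nu\ge\gamma/(2\Lambda).$$
The probability of visiting $\hat G$ is $\mathbb E[ah]/\omega_\infty$. $\square$

**Lemma 7.** *With probability at least $1-\zeta'$, PROBE$(T)$ satisfies all of the following.*

1. *Any configuration it returns has $R^\delta\le e^{2\eta}T$.*
2. *If $T\ge\mathrm{OPT}$, it returns a configuration.*
3. *If $T\le e^{1/r}\mathrm{OPT}$, its work is $\mathcal O\big(Mm\Lambda\ln(1/\nu)\cdot J\,\mathrm{OPT}\,\bar\omega/\gamma\big)$.*

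*Proof.* Condition on instances for which the event of Lemma 5 holds. It fails with probability at most $\nu\le\zeta'/4$. The rounds are then independent. Note that $n\le4\Lambda\omega_\infty/\gamma$.

By Part 1 of Lemma 6, some walk visits an inaccurate configuration with probability at most $2Mn\nu/\omega_\infty\le\zeta'/4$. Otherwise the first claim holds.

If $T\ge\mathrm{OPT}$, Part 3 of Lemma 6 shows that a round misses $\hat G$ with probability at most $e^{-3/2}<1/4$. By (C3), at least half of the rounds miss with probability at most $e^{-M/8}\le\zeta'/4$.

If $T\le e^{1/r}\mathrm{OPT}$, every accurate $i$ has
$$t_{s(i)}\ge\frac1L\ln_+\frac{R^\delta(i)}{J\,\mathrm{OPT}}-\frac3r .$$
Since $\ln\omega$ is $r$-Lipschitz and $\nu\le\omega_\infty\le\bar\omega$, we get $\mathbb E[\omega(t_{s(i)})]\le(e^3+1)\bar\omega$. By Part 2 of Lemma 6, the expected work of a round is
$$W=\mathcal O\big(m\Lambda\ln(1/\nu)\,J\,\mathrm{OPT}\,\bar\omega/\gamma\big).$$
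A round exceeds $4W$ with probability at most $1/4$. So, except with probability $\zeta'/4$, more than half of the rounds need at most $4W$. PROBE then stops within work $4MW$. A union bound over the four failure events completes the proof. $\square$

*Proof of Theorem 1.* Each call uses fresh randomness, and $\sum_q\zeta/(2q^2)<\zeta$. So with probability at least $1-\zeta$, the conclusions of Lemma 7 hold for all calls.

Line 2 of Algorithm 1 then stops no later than the first $T\ge\mathrm{OPT}$. Hence every call has $T\le e^{1/r}\mathrm{OPT}$, and there are $\mathcal O(r\ln\mathrm{OPT}+\ln(1/\eta))$ calls. Summing their work gives (1).

Throughout Line 3 we have $T_-<\mathrm{OPT}$, because either $T_-<1$ or PROBE$(T_-)$ returned *none*. We also have $R^\delta(i^*)\le e^{2\eta}T_+$. At the end, $R^\delta(i^*)\le e^{3\eta}\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. $\square$

## B Proofs of Theorem 2 and Corollary 3

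The hard problems combine a public landscape with profile $\psi$ and a steep basin in a hidden direction. That direction is correlated with the public one, so that the public landscape masks most of the basin. Lemma 8 constructs the two directions, and Lemma 9 identifies the right correlation.

**Lemma 8.** *Let $\alpha\in[0,1]$ and $\alpha'=\sqrt{1-\alpha^2}$. On either pool of Theorem 2 there are a function $X$ and a random function $Y$ with the following properties.*

1. *Let $F$ be $X$ or any realization of $Y$. Then $F$ is 1-Lipschitz, $\Pi(F\ge u)\le e^{-u^2/2}$ for $u\ge0$, and $\Pi(F\ge u-3)\ge e^{-u^2/2}$ for $1\le u\le r$.*
2. *For each fixed $i$ and $0<u\le r$, $\ \Pr\big(Y(i)\ge\alpha X(i)+\alpha'u+1\big)\le e^{-u^2/2}$.*

*Proof.* *Gaussian pool.* Write $i=(X,x)$ with $x\in\mathbb R^{d-1}$. Let $\tilde x$ be the projection of $x$ onto the ball of radius $\sqrt{d-1}$. Let $v$ be a uniform unit vector, and set $Y=\alpha X+\alpha'\langle v,\tilde x\rangle$. Both functions are 1-Lipschitz, and (C4) gives Part 2. For fixed $v$, both are at most $(X^2+\langle v,x\rangle^2)^{1/2}$, whose tail is $e^{-u^2/2}$.

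The variable $N=\alpha X+\alpha'\langle v,x\rangle$ is standard normal. By (C1), outside an event of probability $2e^{-2r^2}$ we have $|x|\le\sqrt{d-1}+2r$ and $\langle v,x\rangle\le2r$. Then $Y\ge N-4r^2/\sqrt{d-1}\ge N-1$.

*Boolean pool.* Let $X=\sum_ki_k/\sqrt d$ and $Y=\sum_kv_ki_k/\sqrt d$, where the $v_k$ are independent signs with mean $\alpha$. Both functions are 1-Lipschitz, and Hoeffding's inequality bounds their tails under $\Pi$. For fixed $i$, the variable $Y(i)$ has mean $\alpha X(i)$ and variance $\alpha'^2$, and its centered summands are at most $2/\sqrt d$. Bernstein's inequality gives Part 2. By (C5), each $F$ can be coupled with a standard normal $N$ so that $F\ge N-1$ whenever $|N|\le2r$.

In both cases, $\Pi(F\ge u-3)\ge\Pr(N\ge u-2)-2e^{-2r^2}$. For $u\ge1$ we have $\Pr(N\ge u-2)\ge1.01e^{-u^2/2}$. Indeed, the probability is at least $0.78$ for $u\le1.2$ and at least $0.5$ for $u\le2$. For $u\ge2$, integrate the density over $[u-2,u-1]$. Finally, $2e^{-2r^2}\le0.01e^{-u^2/2}$ for $u\le r$. $\square$

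Let $z_0$ maximize $H(z)=(\ell-\psi(z))_+^2-z^2$ on $[0,r]$. Put $\lambda=(\ell-\psi(z_0))_+$ and $\beta=L+\lambda\le r$. Since $H(z_0)\ge H(0)\ge0$, we have $z_0\le\lambda\le\ell<r$. By the definition of $V_\psi$,
$$\ln V_\psi=\tfrac12(r^2-\ell^2+\lambda^2-z_0^2)\le r^2/2. \tag{7}$$

**Lemma 9.** *For all $z\in[0,r]$, $\ \lambda\psi(z)+z_0z\le\lambda\psi(z_0)+z_0^2$.*

*Proof.* If $z_0=0$, this is monotonicity. Otherwise $z_0$ is an interior point. We have $H(z)\ge2\lambda(\ell-\psi(z))-\lambda^2-z^2$, with equality at $z_0$. So $z_0$ minimizes $\lambda\psi(z)+z^2/2$, and the one-sided derivatives satisfy
$$\lambda\psi'_-(z_0)+z_0\le0\le\lambda\psi'_+(z_0)+z_0 .$$
Concavity gives $\psi'_+\le\psi'_-$, so both are equalities. Hence $z_0$ maximizes the concave function $\lambda\psi(z)+z_0z$. $\square$

*Proof of Theorem 2.* Apply Lemma 8 with $\alpha=z_0/\beta$. Let $\bar X$ be $X$ clipped to $[0,r]$, and define
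$$f_0=1+\psi(\bar X),\qquad f_1=\max\{0,\ r-4-Y,\ X-r-1\},\qquad f=\min\{f_0,f_1\}.$$
The random problem is $R(i,j)=Te^{Lf(i)}$.

*Part 1.* The function $f$ is nonnegative and 1-Lipschitz. It vanishes on a set of mass at least $e^{-(r-1)^2/2}-e^{-(r+1)^2/2}\ge\gamma$, so $\mathrm{OPT}=T$.

Let $z\in[1,r]$ and $p=e^{-z^2/2}$. The set $\{X\ge z-3\}$ has mass at least $p$, and $f\le\psi(z)+4$ on it. Conversely, since $\psi(z)\le r-z$, the inequality $f\le\psi(z)-5$ forces $X\ge z+1$ or $Y\ge z+1$. This has mass at most $2e^{-(z+1)^2/2}<p$. So the problem has profile $\psi$.

*The chance that one run sees the basin.* We claim that, for fixed $i$ and $0\le t\le f_0(i)$,
$$\Pr\big(f_1(i)\le t\ \text{ and }\ f_1(i)<f_0(i)\big)\le e^{8r+Lt}/V_\psi . \tag{8}$$
If $X(i)\ge r+2$, then $f_1\ge1=f_0$ and the event is empty. So assume $X\le\bar X+2$. We may also assume that the right side of (8) is below one. By (7), it then equals $e^{-u^2/2}$ for some $u\in(0,r]$.

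Using $t\le1+\psi(\bar X)$ and $5\beta+\lambda+2z_0\le8r$, and then Lemma 9,
$$\begin{aligned}\beta(r-5-t-\alpha X)&\ge\beta r-\lambda\psi(\bar X)-z_0\bar X-Lt-8r\\&\ge\beta r-\lambda\psi(z_0)-z_0^2-Lt-8r\\&=\tfrac12(\beta\alpha')^2+\ln V_\psi-Lt-8r\\&=\tfrac12(\beta\alpha')^2+\tfrac12u^2\ \ge\ \beta\alpha'u .\end{aligned}$$
The third line uses (7), $(\beta\alpha')^2=\beta^2-z_0^2$, $r-\beta=\ell-\lambda$ and $\lambda\psi(z_0)=\lambda(\ell-\lambda)$. Thus $f_1(i)\le t$ implies $Y\ge r-4-t\ge\alpha X+\alpha'u+1$. Part 2 of Lemma 8 proves (8).

*Part 2.* Fix the procedure's randomness, including its samples from $\Pi$ and $\Gamma$. Run it on the public problem $R_0=Te^{Lf_0}$, allowing work at most $B$. Let its $k$-th run use configuration $i_k$ for total time $c_k\le R_0(i_k)$. These quantities do not depend on $Y$, and $\sum_kc_k\le B$.

The execution on $R$ is identical up to work $B$, unless some $k$ has $R(i_k)\le c_k$ and $R(i_k)<R_0(i_k)$. This is impossible if $c_k<T$. Otherwise, (8) with $Te^{Lt}=c_k$ bounds its probability by $e^{8r}c_k/(TV_\psi)$.

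If the executions agree, the output is a configuration $i$ determined by the public execution. It is $(\varepsilon,\delta,\gamma)$-optimal only if $f_1(i)<1$, because $1+\varepsilon<e^L$ and $f_0\ge1$. By (8) with $t=1$, this has probability at most $e^{9r}/V_\psi$. Adding these probabilities and averaging over the procedure's randomness proves the theorem. $\square$

*Proof of Corollary 3.* The problems of Theorem 2 are $(L,1)$-smooth, which gives the lower bound.

For the upper bound, write $\bar\omega=\int_0^1\omega(t(p))\,dp$, where $t(p)=L^{-1}\ln_+(\mathrm{OPT}^p_\delta/(J\,\mathrm{OPT}))$. The range $p\le\gamma$ contributes at most $\gamma\le\gamma V_\psi$. For $p=e^{-z^2/2}$ with $z\in[0,r]$, the profile gives $t(p)\ge\psi(z)-6-\ln J$; for $z<1$ this uses the monotonicity of $t(p)$. Since $\ln\omega$ is $r$-Lipschitz,
$$\bar\omega\le\gamma V_\psi+e^{(6+\ln J)r}\int_0^rz\,e^{-z^2/2}\omega(\psi(z))\,dz\le e^{\mathcal O(r)}\gamma V_\psi .$$
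Now apply Theorem 1 with $\zeta=1/3$.

For the lognormal profile, $H(z)=(c+\kappa z)_+^2-z^2$ with $c=(1-\kappa)r-L$. Its maximum is $c_+^2/(1-\kappa^2)$, attained at $z=\kappa c_+/(1-\kappa^2)\le r$. Substituting in (7) gives (2). For fixed $L$ and $\sigma$, (2) equals $\frac{1-\kappa}{1+\kappa}\cdot\frac{r^2}2+\mathcal O(r)$, and $r^2/2=\ln(1/\gamma)$. $\square$

## C Standard Inequalities

Write $\mathrm{Ent}(F)=\mathbb E[F\ln F]-\mathbb EF\ln\mathbb EF$. Facts (C1)–(C3) can be found in [19].

**(C1) Gaussian log-Sobolev inequality.** For Lipschitz $f$ on standard Gaussian space, $\mathrm{Ent}(e^f)\le\frac12\mathbb E[|\nabla f|^2e^f]$. If $f$ is 1-Lipschitz, then $\Pr(f\ge\mathbb Ef+u)\le e^{-u^2/2}$ for $u\ge0$.

**(C2) Subadditivity of entropy.** Under a product measure, $\mathrm{Ent}(F)\le\sum_k\mathbb E[\mathrm{Ent}_k(F)]$ for $F\ge0$.

**(C3) Sums.** Let $S$ be a sum of $m$ independent variables.

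- *Hoeffding.* If each has range at most $c$, then $\Pr(S-\mathbb ES\ge u)\le e^{-2u^2/(mc^2)}$.
- *Chernoff.* If they are Bernoulli and $0<u\le1$, then $\Pr(|S-\mathbb ES|>u\,\mathbb ES)\le2e^{-u^2\mathbb ES/3}$.
- *Bernstein.* If each exceeds its mean by at most $c$, then $\Pr\big(S-\mathbb ES>\sqrt{2u\,\mathrm{Var}S}+cu/3\big)\le e^{-u}$.

**(C4) Spherical caps** [21]. For a uniform unit vector $v\in\mathbb R^k$ and $u\ge0$, $\Pr(v_1\ge u)\le e^{-ku^2/2}$.

**(C5) Tusnády's lemma** [22]. A variable $S\sim\mathrm{Bin}(d,1/2)$ can be coupled with a standard normal $N$ so that $|S-d/2-\sqrt d\,N/2|\le1+N^2/8$.
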